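\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof that $p$-curves are completely monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliott, Kudrin, and W\"uthrich showed that, without $p$-hacking, $t$-tests generate a completely monotone density of $p$-values, whatever the distribution of true effects. We prove their theorem at full strength in a few lines. The density is a power series in the critical value with non-negative coefficients, and the operation $-d/dp$ preserves this form. No coefficient recursion is needed, and one argument covers both one-sided and two-sided tests. The same argument extends the theorem to exact Student $t$-tests with two or more degrees of freedom. With one degree of freedom the conclusion is false.

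\bigskip
\noindent\textbf{Keywords:} $p$-curve, $p$-hacking, complete monotonicity, power series
\end{abstract}

\section{Introduction}

Selective reporting of significant results, or \emph{$p$-hacking}, can distort the distribution of the $p$-values in a literature. To recognize such a distortion, one has to know which shapes the density of $p$-values, the \emph{$p$-curve}, can take when all results are reported honestly.\footnote{The use of $p$-curves for this purpose was popularized by \citet{simonsohn}. Earlier studies of the density of $p$-values under the alternative include \citet{hung} and \citet{ghosal}.} The central theoretical result of \citet[henceforth EKW]{ekw}, their Theorem 2, is that honest $p$-curves based on $t$-tests are completely monotone: their derivatives of all orders alternate in sign.

This note gives a simpler proof. EKW derive a representation of the $k$th derivative of the integrand that defines the $p$-curve. It involves a doubly indexed family of polynomials, and its induction step regroups four sums using two further families. They then pass the derivatives through the integral and, for two-sided tests, use a separate inequality that pairs the effects $h$ and $-h$. We are not aware of another proof in the literature.\footnote{\citet{ekwpower} study the power of tests that exploit this restriction. \citet{faridani} tests directly whether the distribution of $t$-statistics is a normal location mixture.}

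We integrate over the effects first. The result is a power series in the critical value $x$ with non-negative coefficients. Two-sided testing merely deletes the odd powers. In the variable $x$, the operation $-d/dp$ is a positive multiple of $e^{x^2/2}\,d/dx$, which cannot create a negative coefficient. This is the whole proof. It uses the exponential series, Fubini's theorem, and the chain rule, and it is written out in Appendix \ref{app:cm}.

The ingredients have classical antecedents in work on the inverse error function \citep[e.g.,][]{carlitz}. Alternating differentiation with multiplication by the reciprocal of a density is the ``nested derivative'' of \citet{dominicinested}. Proposition 5 of \citet{dominiciinverse} shows through a polynomial recursion that the derivatives of the normal quantile function are non-negative on $[1/2,1)$. It is also well known that an absolutely monotone function of a completely monotone function is completely monotone \citep[Chapter IV]{widder}. The second half of our proof does the work of these last two facts in one step and assumes neither. Our contribution is to observe that the $p$-curve has the form to which this device applies.

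For completeness, we also prove the other two theorems of EKW, on non-increasingness and upper bounds, keeping their numbering. Neither is used in the proof of complete monotonicity. Finally, we apply the argument to exact Student $t$-tests, which their Theorem 2 does not cover.

\section{The p-curve as a likelihood ratio}

Here we fix the notation, which follows EKW, and recall the standard expression for the $p$-curve.

\subsection{Setup}

A study reports a statistic $T$ with cumulative distribution function (CDF) $F_h$. The effect $h\in\mathcal H$ varies across studies according to a probability distribution $\Pi$. At level $p$, the study rejects if $T>cv(p):=F^{-1}(1-p)$, where $F$ is the null CDF. Throughout, $\mathcal X:=\{cv(p):0<p<1\}$ is an open interval on which $F$ and $F_h$ have continuous densities $f>0$ and $f_h$.

The rejection probability is $\beta(p,h)=1-F_h(cv(p))$. Since $cv'(p)=-1/f(cv(p))$, the $p$-curve is
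\begin{equation}\label{eq:g}
g(p):=\int_{\mathcal H}\frac{\partial\beta(p,h)}{\partial p}\,d\Pi(h)
=\int_{\mathcal H}\frac{f_h(cv(p))}{f(cv(p))}\,d\Pi(h).
\end{equation}
By Tonelli's theorem, $g$ is a density of the $p$-values on $(0,1)$.

\subsection{Non-increasingness for general tests}

The sign of $g'$ can be read off \eqref{eq:g} under the following conditions, which are implied by Assumptions 1--2 of EKW.

\begin{assumption}[Smoothness]\label{ass:smooth}
On $\mathcal X$, the densities $f$ and $f_h$ are continuously differentiable, and $f_h$ and $f_h'$ are bounded uniformly in $(x,h)$.
\end{assumption}

\begin{assumption}[Monotone likelihood ratio]\label{ass:mlr}
For each $h\in\mathcal H$, $f_h'f\ge f'f_h$ on $\mathcal X$.
\end{assumption}

\begin{theorem}[Non-increasingness; EKW]\label{thm:mono}
If Assumptions \ref{ass:smooth} and \ref{ass:mlr} hold, then $g$ has a continuous, non-positive derivative on $(0,1)$.
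\end{theorem}

We claim no novelty for the proof of Theorem \ref{thm:mono}. It is the likelihood ratio argument of \citet[Proposition 1]{ghosal}, applied to the mixture density.

\section{Shape restrictions for t-tests}

We now turn to the main result. Let $\hat t\sim\mathcal N(h,1)$, and write $\Phi$ and $\phi$ for the standard normal CDF and density. The index $s=1$ refers to the one-sided test of $h=0$, for which $T=\hat t$ and $\mathcal H=[0,\infty)$. The index $s=2$ refers to the two-sided test, for which $T=|\hat t|$ and $\mathcal H=\mathbb R$. The critical values satisfy
\begin{equation}\label{eq:cv}
cv_s(p)=\Phi^{-1}(1-p/s),\qquad
-cv_s'(p)=\frac{\sqrt{2\pi}}{s}\,e^{cv_s(p)^2/2}.
\end{equation}
The likelihood ratios $f_h(x)/f(x)$ are
\begin{align*}
\ell_1(x,h)&=\frac{\phi(x-h)}{\phi(x)}=e^{hx}e^{-h^2/2},\\
\ell_2(x,h)&=\frac{\phi(x-h)+\phi(x+h)}{2\phi(x)}=\cosh(hx)\,e^{-h^2/2}.
\end{align*}
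By \eqref{eq:g}, the two $p$-curves are therefore
\begin{equation}\label{eq:L}
g_s(p)=L_s(cv_s(p)),\qquad L_s(x):=\int_{\mathcal H}\ell_s(x,h)\,d\Pi(h).
\end{equation}
Complete monotonicity of $g$ on an interval means that, at each of its points, $g^{(k)}$ exists and $(-1)^kg^{(k)}\ge0$ for all integers $k\ge0$.

\begin{theorem}[Complete monotonicity; EKW]\label{thm:cm}
For every probability distribution $\Pi$ on $\mathcal H$, complete monotonicity holds (i) for $g_1$ on $(0,1/2]$ and (ii) for $g_2$ on $(0,1)$.
\end{theorem}

No moment or symmetry condition is placed on $\Pi$. The two intervals have a common explanation: they consist of the levels $p\in(0,1)$ with $cv_s(p)\ge0$.\footnote{The first interval cannot be enlarged. If $\Pi$ is a point mass at $h$, then $g_1''(p)=h\,(h+cv_1(p))\,g_1(p)/\phi(cv_1(p))^2$. For $p>1/2$, this is negative when $0<h<-cv_1(p)$.}

EKW also use their representation of the derivatives to obtain upper bounds. It is not needed there either, because the bounds only compare an average with a maximum.

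\begin{theorem}[Upper bounds; EKW]\label{thm:bounds}
Let $p\in(0,1)$ and $x=cv_s(p)$. The following bounds hold for every $\Pi$.
\begin{enumerate}[label=(\roman*)]
\item For $s=1$, we have $g_1(p)\le e^{x^2/2}$ if $p\le1/2$ and $g_1(p)\le1$ otherwise. For $s=2$, we have $g_2(p)\le1$ if $p\ge2(1-\Phi(1))$, and otherwise
\[
g_2(p)\le\ell_2(x,h^*)\le e^{x^2/2},
\]
where $h^*$ is the unique positive root of $h=x\tanh(hx)$.\footnote{EKW write this equation in the equivalent form $(x-h)e^{hx}=(x+h)e^{-hx}$.}
\item For $s=1,2$ and $k\ge1$,
\[
(-1)^kg_s^{(k)}(p)\le\mathcal B_s^{(k)}(p):=\max_{h\in\mathcal H}\left|\frac{\partial^k}{\partial p^k}\ell_s(cv_s(p),h)\right|<\infty.
\]
\end{enumerate}
\end{theorem}

\section{The p-curve based on exact Student t-tests}

The proof of Theorem \ref{thm:cm} uses normality only to show that two functions have non-negative Taylor coefficients: the averaged likelihood ratio and the reciprocal of the null density. Here we show that, after a change of variable, both properties survive when the variance is estimated.

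Let $\hat t=X/\sqrt{V/\nu}$, where $X\sim\mathcal N(h,1)$ and $V\sim\chi^2_\nu$ are independent and $\nu$ is a positive integer. Critical values now come from Student's distribution with $\nu$ degrees of freedom. Denote the one-sided and two-sided $p$-curves by $g_{1,\nu}$ and $g_{2,\nu}$, with $\mathcal H$ as before.

\begin{theorem}[Exact $t$-tests]\label{thm:student}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\nu\ge2$, then for every $\Pi$, complete monotonicity holds for $g_{1,\nu}$ on $(0,1/2]$ and for $g_{2,\nu}$ on $(0,1)$.
\item If $\nu=1$ and $\Pi$ is a point mass at some $h>0$, then neither $p$-curve is convex on any interval $(0,\alpha]$.
\end{enumerate}
\end{theorem}

The appropriate variable is $u=t/\sqrt{\nu+t^2}$.\footnote{The expansion of the noncentral $t$ likelihood ratio in powers of $u$ is classical; see, e.g., \citet[Section 5.1]{chi}. We do not know of an earlier statement of Theorem \ref{thm:student}.} Finite mixtures preserve complete monotonicity, so part (i) also applies to a literature that pools finitely many values of $\nu\ge2$.

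\section{Conclusion}

Honest $p$-curves based on $t$-tests are power series in the critical value with non-negative coefficients, and so are all of their signed derivatives. This observation proves the complete monotonicity theorem of EKW without computing those derivatives. It also shows that, with normal data and at least two degrees of freedom, the restriction holds exactly in finite samples.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:mono}}

Let $m:=\int f_h\,d\Pi(h)$. By Assumption \ref{ass:smooth} and dominated convergence, $m$ has the continuous derivative $m'=\int f_h'\,d\Pi(h)$ on $\mathcal X$. Integrating Assumption \ref{ass:mlr} gives $m'f\ge f'm$, that is, $(m/f)'\ge0$. The claim follows because $g=(m/f)\circ cv$ and $cv'$ is continuous and negative. \qed

\subsection{Proof of Theorem \ref{thm:cm}}\label{app:cm}

Let $\mathcal P$ be the set of power series in $x$ that have non-negative coefficients and converge on $\mathbb R$. Derivatives and products of members of $\mathcal P$ belong to $\mathcal P$.

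Put $a_n:=\frac1{n!}\int_{\mathcal H}h^ne^{-h^2/2}\,d\Pi(h)$. Expanding $e^{hx}$ and $\cosh(hx)$ in \eqref{eq:L} gives
\[
L_1(x)=\sum_{n\ge0}a_nx^n,\qquad L_2(x)=\sum_{n\ge0}a_{2n}x^{2n},\qquad x\in\mathbb R,
\]
where Fubini's theorem applies because $e^{|hx|}e^{-h^2/2}\le e^{x^2/2}$. The coefficients are non-negative, since $h\ge0$ in the first series and only even powers of $h$ occur in the second. Hence $L_s\in\mathcal P$.

For any $L\in\mathcal P$, the chain rule and \eqref{eq:cv} give
\[
-\frac{d}{dp}L(cv_s(p))=(DL)(cv_s(p)),\qquad
(DL)(x):=\frac{\sqrt{2\pi}}{s}\,e^{x^2/2}L'(x),
\]
and $DL\in\mathcal P$ because $e^{x^2/2}\in\mathcal P$. Applying this $k$ times to $g_s=L_s\circ cv_s$ yields
\[
(-1)^kg_s^{(k)}(p)=(D^kL_s)(cv_s(p)),\qquad D^kL_s\in\mathcal P.
\]
The right-hand side is non-negative whenever $cv_s(p)\ge0$, which holds on $(0,1/2]$ for $s=1$ and on $(0,1)$ for $s=2$. \qed

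\subsection{Proof of Theorem \ref{thm:bounds}}

\noindent\textit{Claim (i):} By \eqref{eq:L}, $g_s(p)\le\sup_{h\in\mathcal H}\ell_s(x,h)\le e^{x^2/2}$. For $s=1$, the exponent $hx-h^2/2$ is maximized over $h\ge0$ at $h=\max\{x,0\}$, which gives the stated bounds.

For $s=2$, we have $x>0$ and $\ell_2$ is even in $h$, so consider $h\ge0$. The function
\[
\psi(h):=\frac{\partial}{\partial h}\log\ell_2(x,h)=x\tanh(hx)-h
\]
is strictly concave on $[0,\infty)$, with $\psi(0)=0$, $\psi'(0)=x^2-1$, and $\psi(h)\to-\infty$ as $h\to\infty$. If $x\le1$, or equivalently $p\ge2(1-\Phi(1))$, then $\psi<0$ on $(0,\infty)$ and the maximum is $\ell_2(x,0)=1$. If $x>1$, then $\psi$ has exactly one positive root $h^*$. It changes sign there from positive to negative, so the maximum is $\ell_2(x,h^*)$.

\medskip
\noindent\textit{Claim (ii):} By the chain and product rules, each $p$-derivative of $\ell_s(cv_s(p),h)$ is a finite sum of terms $b(p)\,h^je^{\pm h\,cv_s(p)-h^2/2}$ with $b$ smooth and $j\ge0$. For $p$ in a compact subset of $(0,1)$, such terms are bounded uniformly in $(p,h)$ and vanish as $|h|\to\infty$. Thus the maximum defining $\mathcal B_s^{(k)}(p)$ is attained, and dominated convergence gives
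\[
|g_s^{(k)}(p)|=\left|\int_{\mathcal H}\frac{\partial^k}{\partial p^k}\ell_s(cv_s(p),h)\,d\Pi(h)\right|\le\mathcal B_s^{(k)}(p),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:student}}

Let $R:=\sqrt{X^2+V}$ and $U:=X/R=\hat t/\sqrt{\nu+\hat t^{\,2}}$. Since $U$ is an odd, strictly increasing function of $\hat t$, tests based on $U$ and on $\hat t$ give the same $p$-values.

When $h=0$, the pair $(R,U)$ is distributed as the length of a standard normal vector in $\mathbb R^{\nu+1}$ and the first coordinate of its direction. Hence $R$ and $U$ are independent, $R^2\sim\chi^2_{\nu+1}$, and $U$ has density $f(u)=\kappa(1-u^2)^{(\nu-2)/2}$ on $(-1,1)$ for a constant $\kappa>0$. Let $E$ denote expectation under $h=0$, and let $c_s(p)$ be the $(1-p/s)$-quantile of $f$.

The likelihood ratio of $(X,V)$ under $h$ is $e^{hX-h^2/2}=\ell_1(RU,h)$. By independence, the likelihood ratios of $U$ and $|U|$ at $u$ are $E[\ell_1(Ru,h)]$ and $E[\ell_2(Ru,h)]$. Equation \eqref{eq:g} and Tonelli's theorem now give
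\[
g_{s,\nu}(p)=\Lambda_s(c_s(p)),\qquad \Lambda_s(u):=E[L_s(Ru)].
\]

\medskip
\noindent\textit{Claim (i):} Let $\mathcal P_1$ be the set of power series that have non-negative coefficients and converge on $(-1,1)$. We know that $L_s\in\mathcal P$ and, for $|u|<1$,
\[
E[L_s(R|u|)]\le E\big[e^{R^2u^2/2}\big]=(1-u^2)^{-(\nu+1)/2}<\infty.
\]
We may therefore take expectations term by term, which shows that $\Lambda_s\in\mathcal P_1$. For $\nu\ge2$, the binomial series shows that $1/f(u)=\kappa^{-1}(1-u^2)^{-(\nu-2)/2}$ also belongs to $\mathcal P_1$. Hence $\tilde D\Lambda:=\Lambda'/(sf)$ maps $\mathcal P_1$ into itself. Since $-c_s'(p)=1/(sf(c_s(p)))$,
\[
(-1)^kg_{s,\nu}^{(k)}(p)=(\tilde D^k\Lambda_s)(c_s(p))\ge0
\]
whenever $c_s(p)\ge0$, that is, for all $p\in(0,1)$ with $p\le s/2$.

\medskip
\noindent\textit{Claim (ii):} For $\nu=1$, we have $c_s(p)=\cos(\pi p/s)$. If $\Pi$ is a point mass at $h>0$, the series for $\Lambda_s$ converges on $\mathbb R$, because $E[e^{\lambda R}]<\infty$ for every $\lambda$. Its coefficients are non-negative and that of $u^2$ is positive, so $\Lambda_s'>0$ on $(0,\infty)$. Consequently,
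\[
g_{s,1}'(p)=-\frac{\pi}{s}\sin(\pi p/s)\,\Lambda_s'(\cos(\pi p/s))
\]
is negative on $(0,s/2)$ and tends to zero as $p\downarrow0$. It cannot be non-decreasing on any interval $(0,\alpha]$, so $g_{s,1}$ is not convex there. \qed

\end{document}
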